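# Local Entropy Determines the Excess Delay in Sequential Detection of Anomalous Data Streams with Bounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider sequential identification of up to $A$ anomalous streams among $S>2A$ independent i.i.d. streams. The error probability must be at most $e^{-b}$ for every typical distribution $p$ and anomalous distribution $q$. The best such test for a given pair has expected delay $b/D+\kappa\sqrt b+o(\sqrt b)$. We determine how much longer a test must take when it is not tuned to the pair. Let $\log(dq/dp)$ range, up to normalization, over any class $F$ of uniformly bounded functions with variances bounded away from zero, and let $p$ be within constant factors of a known reference measure. For totally bounded $F$ and large $b$, the minimax excess delay is $b\varepsilon^2$, where $\varepsilon$ is the scale at which the *local* entropy of $F$ equals $b\varepsilon^2$. Our upper and lower bounds differ only in constants. Consequently, second-order optimal tests exist on $F$ if and only if its metric entropy is $o(\varepsilon^{-2})$, and the excess is bounded if and only if the local entropy is bounded. No family of tests is second-order optimal at every pair $(p,q)$. With only two streams, global entropy takes the place of local entropy.**

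## I. Introduction

In outlier hypothesis testing, most of $S$ data streams follow an unknown distribution $p$, a few follow another unknown distribution $q$, and the task is to find the latter. A basic question is how many additional samples are needed because $p$ and $q$ are unknown.

For finite alphabets, universal sequential tests were constructed in [12], and a matching first-order converse for one outlier was proved in [3]. For general distributions, tests based on the maximum mean discrepancy (MMD) were given in [24] for a fixed sample size. Sreenivasan and Bhashyam [18] treated the sequential case, which was studied further in [23]. These works bound the performance of particular tests. The problem of finding *second-order* optimal tests in the nonparametric setting was posed in [18], with reference to the finite-alphabet, fixed-length results of [22].

Second-order expansions of the optimal delay are available when the distributions are known [4], [13]. In the related nonparametric two-sample problem, sequential tests learn their statistic from past data [11], [17], and first-order optimality was recently established in [15]. A central limit theorem for the stopping time of a nonparametric mean test appears in [2]. For power-one tests in a one-parameter exponential family, not knowing the alternative costs order $\log b$ samples at error level $e^{-b}$ [14].

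In this paper, we answer the question of [18] for tests with a distribution-free error guarantee. For unrestricted $p$ and $q$, second-order optimality is impossible. For every bounded and separated class of log-likelihood ratios, with $p$ comparable to a reference measure, we characterize when it is possible. We do so by finding the minimax excess delay, without logarithmic gaps. It is governed by the local-entropy equation that Le Cam and Birgé introduced for estimation [10], [1], and not by the global entropy that governs cumulative prediction loss [6], [21]. For example, $k$ unknown parameters cost order $k$ samples, whereas with two streams they cost order $k\log b$.

There are two main ideas. First, splitting the streams incorrectly into two groups usually produces two *different* mixtures of $p$ and $q$. The ratio $dq/dp$ can then be learned from the pooled groups without using the stream labels, which carry the evidence against that split. Hence two blocks of data can train each other, and their evidence can still be multiplied. Ordinary cross-fitting only permits averaging [20]. Second, a symmetrization argument shows that no test can recover the remaining loss, even by encoding information in its stopping time.

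## II. Problem Statement

There are $S\ge3$ independent streams of i.i.d. samples in a measurable space $\mathscr X$. In round $t$ we observe $X_t=(X_{1t},\dots,X_{St})$. Fix $1\le A<S/2$, and let $\mathscr S_A$ be the collection of nonempty sets of at most $A$ streams. Under $\mathbb P_I$, the streams in $I$ have distribution $q$ and the others have distribution $p\ne q$.

A test consists of a stopping time $N$ and a decision $\delta\in\mathscr S_A$, and may be randomized. For $b\ge1$, it is *$b$-correct* if

$$\mathbb P_J[N<\infty,\ \delta\ne J]\le e^{-b}\quad\text{for all }J\in\mathscr S_A\cup\{\varnothing\}\text{ and all }p\ne q. \tag{1}$$

For $J=\varnothing$, this bounds the probability of ever raising an alarm. When $A=1$ our lower bounds do not use that constraint, so the results also cover the case of exactly one anomaly.

Let $T_I(b;p,q)$ be the infimum of $\mathbb E_I[N]$ over all $b$-correct tests. A test approaching this *oracle delay* may be designed for the given $I,p,q$.

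We always require (1) for all distributions, but measure efficiency on a class. Fix $B,\gamma>0$ and a probability measure $\mu$ on $\mathscr X$. Write $\|f\|$ for the standard deviation of $f$ under $\mu$, and $\|f\|_p$ for its $L^2(p)$ norm. A nonempty class $F$ of measurable functions is *admissible* if $|f|\le B$ and $\|f\|\ge\gamma$ for all $f\in F$. Let $\Theta(F)$ consist of all pairs with

$$e^{-2B}\le\frac{dp}{d\mu}\le e^{2B},\qquad \frac{dq}{dp}=r_f:=\frac{e^f}{\int e^f\,dp},\quad f\in F .$$

No smoothness of $p$ is assumed. The *minimax excess delay* is

$$\Delta(b)=\inf_{b\text{-correct tests}}\ \sup_{(p,q)\in\Theta(F)}\ \max_{I\in\mathscr S_A}\big\{\mathbb E_I[N]-T_I(b;p,q)\big\}.$$

The *global entropy* $\bar H(\varepsilon)$ is the supremum of $\log|F'|$ over finite $F'\subset F$ whose pairwise $\|\cdot\|$-distances exceed $\varepsilon$. The *local entropy* $H(\varepsilon)$ is defined in the same way, with all pairwise distances in $(\varepsilon,5\varepsilon)$. With $\sup\varnothing=0$, put

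$$\varepsilon_*(y)=\sup\{\varepsilon>0:H(\varepsilon)\ge y\varepsilon^2\},$$

and define $\bar\varepsilon_*(y)$ likewise from $\bar H$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $S,B,\gamma$ and may change from line to line.

## III. Proposed Sequential Test and Its Optimality

Fix $I\neq J$ in $\mathscr S_A$. Call $J$ and $J^c$ the two *groups*. For a group $G$, let $a_G=|I\cap G|/|G|$, and write $a_k=a_G$ for $k\in G$. We call $J$ *balanced* if $a_J=a_{J^c}$. Let $m_a=(1-a)p+aq$. For a positive function $v$, called a *bet*, define

$$\ell^v_{I,J}(x)=\sum_{k\in I}\log v(x_k)-\sum_{k=1}^S\log\big(1-a_k+a_kv(x_k)\big). \tag{2}$$

Within each group, this is the logarithm of the e-variable of Turner, Ly and Grünwald [19]. Let $r=dq/dp\in[0,\infty]$ be the ratio of the densities with respect to $p+q$. At $r=0$ and $r=\infty$, the contribution of each stream to (2) is defined by continuity.

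### A. The oracle delay

Let $D_J=\mathbb E_I[\ell^r_{I,J}(X_1)]$ and $D=\min_{J\ne I}D_J$. Let $(\zeta_J)$ be a centered Gaussian vector with the covariance of $(\ell^r_{I,J}(X_1))_J$ under $\mathbb P_I$.

*Theorem 1:* For arbitrary $p\ne q$ and $I\in\mathscr S_A$, we have $D>0$ and

$$T_I(b;p,q)=\frac bD+\kappa\sqrt b+o(\sqrt b),\qquad \kappa=D^{-3/2}\,\mathbb E\Big[\max_{J:D_J=D}\zeta_J\Big].$$

If $p$ and $q$ are mutually absolutely continuous, then $\kappa>0$.

*Proof:* Given in Section VI-A. ∎

The $\sqrt b$ term comes from ties among the closest alternatives, as in the known-distribution theory [4], [13]. Accordingly, we call a family of $b$-correct tests *second-order optimal* if its excess over $T_I$ is $o(\sqrt b)$.

### B. The test

Call $(p,q)$ *regular* if $|\log r|\le2B$ and $\operatorname{Var}_p(\log r)\ge e^{-2B}\gamma^2$. Every pair in $\Theta(F)$ is regular, but regularity does not involve $\mu$.

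The test is built from any *ratio estimator*. Given $a\ne a'$ and independent i.i.d. samples of size $n$ from $m_a$ and $m_{a'}$, the estimator returns a function $\hat r$ with values in $[e^{-2B},e^{2B}]$. Let $R_n(p,q)$ be the largest value of $\mathbb E\|\hat r-r\|_p^2$ over the finitely many pairs $(a,a')$ used below.

Divide time into blocks of $n=\lfloor c_1b\rfloor$ rounds. For each $I\ne J$, proceed as follows.

1. Suppose $J$ is unbalanced. In block $u$, pool the samples of each group and shuffle each pool uniformly. Apply the estimator, with $(a,a')=(a_J,a_{J^c})$, to the first $n$ entries of the two pools, and call the result $v_u$. Use the bet $v_2$ in block 1, and the bet $v_{u-1}$ in block $u\ge2$.
2. Suppose $J$ is balanced. Compute $v_u$ from block $u$ of one stream in $I$ and one outside $I$, with $(a,a')=(1,0)$. Use the bet $v\equiv1$ in block 1, and $v_{u-1}$ in block $u\geq2$.
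3. For $t\ge2n$, let $\Lambda_{I,J}(t)$ be the sum of the scores (2) over the first $t$ rounds, minus $4\log Z_0$.

The constants $c_1$ and $Z_0$ are fixed in Section VI-B. Stop at the first $t\ge2n$ at which some $I$ satisfies

$$\min_{J\ne I}\Lambda_{I,J}(t)\ge b+\log|\mathscr S_A|,$$

and output such an $I$.

*Theorem 2:* Let $b\ge C$. For any ratio estimator, this test is $b$-correct. For every $I$ and every regular pair with $R_n(p,q)\le c$,

$$\mathbb E_I[N]\le T_I(b;p,q)+C\big(1+b\,R_n(p,q)\big).$$

*Proof:* Given in Section VI-B. ∎

Only the risk at one sample size, proportional to $b$, enters this bound. The larger risks at small sample sizes are never paid.

### C. The minimax excess delay

The following is our main result.

*Theorem 3:* For every admissible $F$,

$$c\,b\,\varepsilon_*(Cb)^2-C\ \le\ \Delta(b)\ \le\ C\,b\,\varepsilon_*(cb)^2+C .$$

The upper bound holds whenever $b\ge C$ and $\varepsilon_*(cb)\le c$, and hence for all large $b$ if $F$ is totally bounded. The lower bound holds for all $b\ge1$, even if the excess is evaluated only at $p=\mu$ and one fixed $I$.

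If $F$ is also convex and totally bounded, then $1+\Delta(b)\asymp1+b\,\varepsilon_*(b)^2$ as $b\to\infty$.

*Proof:* Given in Sections VI-C to VI-E. ∎

*Corollary 1:* Let $F$ be admissible. As $b\to\infty$:

1. $\Delta(b)=o(\sqrt b)$ if and only if $\varepsilon^2\bar H(\varepsilon)\to0$ as $\varepsilon\to0$.
2. $\Delta(b)=O(1)$ if and only if $\sup_\varepsilon H(\varepsilon)<\infty$.

The second part characterizes the stronger notion of second-order optimality used in [13], which asks for bounded excess. The obstruction in Theorem 3 also occurs at individual pairs that do not change with $b$.

*Corollary 2:* Let $F$ be admissible, convex and closed in $L^2(\mu)$, and let $1\le g(b)=o(b\,\varepsilon_*(b)^2)$. For any $I$ and any $b$-correct tests $N_b$, $b=1,2,\dots$, there is a pair in $\Theta(F)$ with

$$\limsup_{b\to\infty}\frac{\mathbb E_I[N_b]-T_I(b;p,q)}{g(b)}=\infty .$$

On $\mathscr X=[0,1]$, for every $1\le g(b)=o(b)$, this conclusion holds at some pair with $p$ uniform and $\log r$ bounded. In particular, no family of tests is second-order optimal at all pairs.

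*Proof of both corollaries:* Given in Section VI-E. ∎

*Remark 1:* Let $\sum_jw_j\le1$. Tests that are $(b+\log(1/w_j))$-correct can be run in parallel, following the first to stop, and the result is $b$-correct. By Lemma 1 below, a constant increase in $b$ increases $T_I$ by at most a constant. One test can therefore attain the upper bound for countably many classes, with class-dependent constants.

If the $\sigma$-field is countably generated, we can also ensure termination for all $p\ne q$ and $I\ne\varnothing$. Include tests with fixed bets that take positive rational values on $E$ and $E^c$, for $E$ in a countable generating algebra. Some $E$ has $p(E)\ne q(E)$. A bet close to the likelihood ratio of the indicator of $E$ then has positive drift against every $J$.

### D. Two streams

With $S=2$, one can only test whether the streams differ. Call a stopping time $b$-correct if $\mathbb P[N<\infty]\le e^{-b}$ whenever the two distributions agree. Define the oracle delay and the minimax excess $\Delta_2(b)$ as before, with streams distributed as $q$ and $p$.

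*Theorem 4:* For every admissible $F$,

$$c\,b\,\bar\varepsilon_*(b)^2-C\le\Delta_2(b)\le C\,b\,\bar\varepsilon_*(b)^2+C\log b,$$

where the upper bound requires $b\ge C$ and $\bar\varepsilon_*(b)\le c$.

*Proof:* Given in Section VI-F. ∎

This is a stopping-time counterpart of the classical redundancy bounds [6], [21]. It shows that the smaller cost in Theorem 3 depends on having a third stream.

## IV. Examples

Take $F=f_0+\mathscr B$, where $\mathscr B$ is a ball small enough that $F$ is admissible. All statements are for large $b$, and constants implied by $\asymp$ may depend on the class.

*Parametric classes.* Let $\mathscr B$ have dimension $k\geq1$ modulo constants. Comparing volumes gives $k\log2\le H(\varepsilon)\le k\log11$ for small $\varepsilon$, and $\bar H(\varepsilon)\sim k\log(1/\varepsilon)$. Thus

$$ck-C\le\Delta(b)\le Ck,\qquad\Delta_2(b)\asymp k\log b.$$

*Hölder classes.* Let $\mu$ be uniform on $[0,1]^d$, and let $\mathscr B$ be a Hölder ball of smoothness $\beta$. Both entropies have order $\varepsilon^{-d/\beta}$ [9], [21]. Hence

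$$\Delta(b)\asymp b^{d/(2\beta+d)} .$$

Second-order optimality on this class is possible exactly when $\beta>d/2$.

*Kernel classes.* Let $\mathscr B$ be a ball in a separable reproducing kernel Hilbert space with a bounded measurable kernel, such as those used for the MMD. After centering, it is an ellipsoid in $L^2(\mu)$ whose squared semi-axes $\lambda_j$ are summable. Put $k(\varepsilon)=\#\{j:\lambda_j\ge\varepsilon^2\}$. Projecting on the leading axes and comparing volumes gives

$$k(2\varepsilon)\log2\le H(\varepsilon)\le k(\varepsilon/4)\log21 .$$

Summability gives $\varepsilon^2k(\varepsilon)\to0$, so every such class admits second-order optimal tests. For a Gaussian kernel and Gaussian $\mu$ on $\mathbb R$, the $\lambda_j$ decay geometrically [16, Sec. 4.3]. In that case $\Delta(b)\asymp\log b$ and $\Delta_2(b)\asymp\log^2b$.

## V. Summary and Future Work

For bounded, separated log-likelihood ratios and $p$ comparable to a reference measure, the delay caused by not knowing the distributions is determined by local entropy. This gives necessary and sufficient conditions for second-order optimality, and rules it out for unrestricted distributions. We have not optimized the dependence of the constants on $S$, $B$ and $\gamma$. Sharp constants, unbounded likelihood ratios, and restrictions on the number of streams sampled per round are not treated here.

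## VI. Appendix

### A. Proof of Theorem 1

We use Ville's inequality: a nonnegative supermartingale with initial mean at most one ever reaches $e^y$ with probability at most $e^{-y}$. It has the following consequence.

**(W)** If $Y_j$ are i.i.d., $\mathbb EY_1\ge d>0$ and $\mathbb Ee^{|Y_1|/2}\le K$, then $\sum_{j\le t}Y_j\ge td/2-V$ for all $t\geq0$, where $V\ge0$ and $\mathbb EV^2\le C(d,K)$.

Indeed, $\mathbb Ee^{\lambda(d/2-Y_1)}\le1$ for a small $\lambda(d,K)>0$, so $V$ can be taken to have an exponential tail.

Fix $I$ and write $\ell_J^v=\ell_{I,J}^v$. We have $e^{\ell^v_J(x)}=\prod_kg_k(x_k)$, where $g_k=v/(1-a_k+a_kv)$ for $k\in I$, and $g_k=1/(1-a_k+a_kv)$ otherwise. In each group, $\sum_{k\in G}g_k\equiv|G|$.

Call a law *$J$-homogeneous* if the streams within each group share a distribution. The arithmetic–geometric mean inequality gives

$$\mathbb E\,e^{\ell_J^v(X_1)}\le1\quad\text{under every $J$-homogeneous law.} \tag{3}$$

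Also $g_k\le1/a_k$ for $k\in I$ and $g_k\le1/(1-a_k)$ otherwise, so $\ell^v_J\le S\log2<S$.

Let $\mathbb Q_J$ give stream $k$ the distribution $m_{a_k}$. This is one of the laws in (1), with anomalous set $J$ or $\varnothing$. The score $\ell^r_J$ is the one-round log-likelihood ratio of $\mathbb P_I$ to $\mathbb Q_J$. Hence $\mathbb E_Ie^{-\ell_J^r}\le1$, and these scores and their differences satisfy the moment condition in (W).

Since $J\notin\{I,I^c\}$, some group meets both $I$ and $I^c$. Pinsker's inequality then gives $D\ge\|p-q\|_{L^1}^2/4$.

If $J$ is balanced, then $|I|\ge2$ and every $a_k$ equals $a=|I|/S<1/2$. Compare $J$ with $J'=I\setminus\{i\}$, where $i\in I$. The average of a group minimizes the sum of the divergences from its members, so $D_{J'}\le D_J-\mathrm{KL}(q\|m_a)$. Therefore

$$D_J\ge D+\|p-q\|_{L^1}^2/8\quad\text{for balanced }J. \tag{4}$$

Put $\Gamma_J(t)=\sum_{j\le t}\ell^r_J(X_j)$, and let $\tau=\tau(b)$ be the first $t$ with $\min_{J\ne I}\Gamma_J(t)\ge b$.

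*Lemma 1:* We have $\tau\ge b/S$, $\mathbb E_I\tau^2\le Cb^2$ and $T_I\le\mathbb E_I\tau$. Every $b$-correct test satisfies

$$\mathbb E_IN\ge\mathbb E_I\tau+\mathbb E_I(N-\tau)^+-C. \tag{5}$$

Moreover, $T_I(b+y)\le T_I(b)+C(1+y)$ for $y\geq0$. Here $C$ depends only on $S$ and a lower bound on $D$.

*Proof:* The first claim follows from $\ell^r_J\le S$. The test that outputs $I$ at time $\tau$ is $b$-correct by (3) and Ville's inequality.

For a finite stopping time $\sigma$, applying (W) after $\sigma$ gives

$$(\tau-\sigma)^+\le1+\frac2D\Big[\big(b-\min_J\Gamma_J(\sigma)\big)^++V\Big],\qquad\mathbb E_IV^2\le C. \tag{6}$$

The case $\sigma=0$ gives the moment bound.

For a $b$-correct test, a change of measure gives

$$\mathbb P_I[N<\infty,\ \delta=I,\ \Gamma_J(N)\le b-y]\le e^{b-y}\,\mathbb Q_J[N<\infty,\ \delta=I]\le e^{-y}. \tag{7}$$

We may assume $\mathbb E_IN<\infty$. By (6) and (7), $\mathbb E_I[(\tau-N)^+;\delta=I]\le C$. By Cauchy–Schwarz, $\mathbb E_I[\tau;\delta\ne I]\le Cbe^{-b/2}$. This proves (5). The last claim follows from (5) and from (6) at level $b+y$ with $\sigma=\tau(b)$. ∎

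It remains to expand $\mathbb E_I\tau$. Let $M_J(t)=\Gamma_J(t)-tD_J$ and $t_0=\lfloor b/D\rfloor$. Since $b\le\min_J\Gamma_J(\tau)\le b+S$, we have $|D\tau-b|\le S+\max_J|M_J(\tau)|$. Wald's second identity gives $\mathbb E_I|\tau-t_0|=O(\sqrt b)$, and then $\mathbb E_I(M_J(\tau)-M_J(t_0))^2=O(\sqrt b)$.

Let $J_*$ attain $D$. Applying (W) to $\Gamma_J-\Gamma_{J_*}$ shows that the indices with $D_J>D$ change $\mathbb E_I\min_J\Gamma_J(\tau)$ by $O(1)$. Thus

$$b=D\,\mathbb E_I\tau+\mathbb E_I\min_{J:D_J=D}M_J(t_0)+O(b^{1/4}).$$

The variables $M_J(t_0)/\sqrt{t_0}$ are bounded in $L^2$, so the central limit theorem gives the stated expansion.

Finally, $J_*$ is unbalanced by (4). Some permutation of the streams that preserves $I$ maps it to another minimizer $J'\ne J_*$. For a stream in $J_*\setminus J'$, the two values of $a_k$ differ. Its contribution to $\ell^r_{J_*}-\ell^r_{J'}$ is therefore a strictly monotone function of $r$. If $p$ and $q$ are mutually absolutely continuous, this contribution is nondegenerate. The streams are independent, so $\operatorname{Var}(\zeta_{J_*}-\zeta_{J'})>0$ and $\kappa>0$. ∎

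### B. Proof of Theorem 2

For regular pairs, $\|p-q\|_{L^1}\ge c\int(\log r)^2dp\ge c$. Thus $D\ge c$, and the gap in (4) is at least some constant $c_0>0$. Take $c_1=\min\{1/(2S),\,c_0/(2S^2)\}$.

For a pool of size $K=n|G|$, with $a=a_G$, define

$$Z(z_1,\dots,z_K)=\binom K{aK}^{-1}\sum_{|E|=aK}\frac{\prod_{j\in E}z_j}{\prod_{j\le K}(1-a+az_j)} .$$

*Lemma 2:* There is a constant $Z_0\geq1$ such that $Z\le Z_0$ whenever all $z_j\in[e^{-2B},e^{2B}]$.

*Proof:* If $a\in\{0,1\}$, then $Z=1$. Otherwise, let $Y_j$ be independent Bernoulli variables with means $az_j/(1-a+az_j)\in[c,1-c]$. Then

$$Z=\frac{\mathbb P[\sum_jY_j=aK]}{\mathbb P[\mathrm{Bin}(K,a)=aK]}.$$

The numerator is at most $C/\sqrt K$ by the Berry–Esseen theorem. The denominator is at least $c/\sqrt K$ by Stirling's formula. ∎

Lemma 2 compares a shuffled sample with an i.i.d. sample. General comparisons of this kind are developed in [5].

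*Correctness.* Consider a $J$-homogeneous law, with $J$ unbalanced. Condition on the four shuffled pools of blocks 1 and 2. This fixes both $v_1$ and $v_2$.

The entries of each pool are i.i.d., so the four shuffling permutations remain independent and uniform under this conditioning. The positions occupied by the streams in $I$ are therefore independent uniform subsets. The conditional mean of the exponentiated score of the two blocks is a product of four values of $Z$. Hence $\mathbb Ee^{\Lambda_{I,J}(2n)}\le1$. For balanced $J$, the same bound follows from (3).

All later bets are determined by earlier blocks. By (3), $e^{\Lambda_{I,J}(t)}$, $t\ge2n$, is a supermartingale. Each $I\ne J$ is thus output with probability at most $e^{-b}/|\mathscr S_A|$. The law $\mathbb P_\varnothing$ is $J$-homogeneous for every $J$, so (1) follows.

*Loss in one block.* Now work under $\mathbb P_I$ and fix $J$. A shuffled pool has density $Z(r(x_1),\dots,r(x_K))\le Z_0$ with respect to $m_{a_G}^{\otimes K}$. The two pools are independent, so

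$$\mathbb E_I\|v_u-r\|_p^2\le Z_0^2R_n .$$

This also holds for balanced $J$. For a fixed bet $v$ with values in $[e^{-2B},e^{2B}]$, put $\pi_v=a_Gv/(1-a_G+a_Gv)$. With $\mathrm{kl}$ denoting binary divergence,

$$\mathbb E_I[\ell^r_J-\ell^v_J]=\sum_G|G|\int\mathrm{kl}(\pi_r,\pi_v)\,dm_{a_G}\le C\|v-r\|_p^2 . \tag{8}$$

Also, $\mathbb E_Ie^{\ell^v_J-\ell^r_J}=\mathbb E_{\mathbb Q_J}e^{\ell^v_J}\le1$.

Let $\xi_u\ge0$ be the largest partial sum, including the empty sum, of $\ell^r_J-\ell^v_J$ within block $u$, where $v$ is the bet of that block. For balanced $J$, set $\xi_1=0$ instead.

Each block is independent of its own bet. Conditionally on the bet, apply Ville's inequality backwards from the end of the block. It shows that the largest partial sum exceeds the full sum by at most one in expectation. By (8),

$$\mathbb E_I\xi_u\le\eta:=1+CnR_n,\qquad0\le\xi_u\le Cn .$$

The hypotheses of the theorem ensure that $\eta\le nD/8$.

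*Accumulated loss.* Let $U=\lceil\tau/n\rceil$. For $u\ge2$, $\xi_u$ depends only on blocks $u-1$ and $u$. Hence $\xi_u$ is independent of $\{u\le U+1\}=\{\tau>(u-2)n\}$, an event that is certain for $u\le2$. It follows that

$$\mathbb E_I\sum_{u\le U+1}\xi_u\le\eta\,\mathbb E_I(U+1)\le C\eta .$$

The sequence $(\xi_{U+1+j})_{j\ge1}$ has the law of $(\xi_{1+j})_{j\ge1}$, and its odd and even subsequences are each i.i.d. Kingman's inequality [8] states that a random walk with increments $Y$ of negative mean has expected supremum at most $\operatorname{Var}(Y)/(2|\mathbb EY|)$. Apply it to both subsequences with $Y=\xi-nD/4$, for which $\operatorname{Var}(Y)\le Cn\eta$ and $|\mathbb EY|\ge nD/8$. Since $\lceil t/n\rceil-U-1\le(t-\tau)/n$, we obtain

$$\sum_{u\le\lceil t/n\rceil}\xi_u\le\frac{(t-\tau)D}4+V'_J\quad\text{for all }t\ge\tau,\qquad\mathbb E_IV_J'\le C\eta . \tag{9}$$

*Delay.* Note that $\tau\ge2n$. By (W), $\Gamma_J(t)\ge\Gamma_J(\tau)+(t-\tau)D/2-V_J$ for $t\ge\tau$, with $\mathbb E_IV_J\le C$.

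For balanced $J$, the statistic also omits the first block, which loses at most $nS$. Applying (W) to $\Gamma_J-\Gamma_{J_*}$ covers this loss:

$$\Gamma_J(\tau)\ge b+c_0\tau/2-V''_J\ge b+nS-V''_J,\qquad\mathbb E_IV''_J\le C .$$

Set $V_J''=0$ for unbalanced $J$. Together with (9), this gives, for all $J\neq I$ and $t\ge\tau$,

$$\Lambda_{I,J}(t)\ge b+(t-\tau)D/4-V_J-V'_J-V''_J-C .$$

Hence $\mathbb E_IN\le\mathbb E_I\tau+C\eta$. Finally, $\mathbb E_I\tau\le T_I+C$ by (5). ∎

### C. Proof of the upper bound in Theorem 3

First, for $f,g\in F$,

$$\|r_g-r_f\|_p\le C\|g-f\| . \tag{10}$$

To see this, put $h=g-f-\int(g-f)\,dp$. Then $\log r_g-\log r_f=h-\log\int e^hr_f\,dp$. Both terms have $L^2(p)$ norm at most $C\|h\|_p\le C\|g-f\|$.

Second, a maximal packing shows that a closed ball of radius $2\varepsilon$ in $F$ is covered by at most $e^{H(\varepsilon)}$ closed balls of radius $\varepsilon$. By iteration, a set with pairwise distances above $2\varepsilon$ has at most

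$$\exp\Big(\sum_{i=0}^{j-1}H(2^i\varepsilon)\Big) \tag{11}$$

points in any ball of radius $2^j\varepsilon$.

We use least-squares ratio fitting [7] on a net, with the usual peeling argument [1], [10]. Let $y=c'n$ for a small constant $c'$, and let $\varepsilon=\varepsilon_*(y)+n^{-1/2}$. Choose a maximal set $\mathscr N\subset F$ with pairwise distances above $2\varepsilon$. By (11), it is finite and has at most $e^{y4^j\varepsilon^2}$ points in any ball of radius $2^j\varepsilon$. The candidate ratios are

$$\mathscr V=\{e^{g-z}:g\in\mathscr N,\ z\in\varepsilon\mathbb Z\cap[-B,B]\}. \tag{12}$$

Let the true ratio be $r=r_f$. By (10), some $v_*\in\mathscr V$ has $\|v_*-r\|_p\le C\varepsilon$. Conversely, $\|e^{g-z}-r\|_p\le2^j\varepsilon$ forces $\|g-f\|\le C2^j\varepsilon$ and, given $g$, confines $z$ to an interval of length $C2^j\varepsilon$. At most $C2^je^{Cy4^j\varepsilon^2}$ candidates satisfy this inequality.

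Both $p$ and $q$ are known linear combinations of $m_a$ and $m_{a'}$, with coefficients bounded by $S^2$. Substituting empirical measures gives an unbiased estimate $\Psi(v)$ of

$$\int v^2\,dp-2\int v\,dq=\|v-r\|_p^2-\|r\|_p^2 .$$

Let $\hat r$ minimize $\Psi$ over $\mathscr V$. The difference $\Psi(v)-\Psi(v_*)$ is an average of $n$ bounded i.i.d. terms, each with variance at most $C\|v-v_*\|_p^2$. If $\|v-r\|_p\ge2\|v_*-r\|_p$, Bernstein's inequality gives

$$\mathbb P[\Psi(v)\le\Psi(v_*)]\le e^{-cn\|v-r\|_p^2}.$$

Recall that $n\varepsilon^2\ge1$. For $j\ge C$ and $c'$ small enough,

$$\mathbb P\big[2^{j-1}\varepsilon<\|\hat r-r\|_p\le2^j\varepsilon\big]\le C2^je^{(Cy-cn)4^j\varepsilon^2}\le C2^je^{-c4^j}.$$

Summing over $j$ yields $R_n\le C\varepsilon^2$ on $\Theta(F)$. Theorem 2 now gives the upper bound. ∎

### D. Proof of the lower bound in Theorem 3

Fix a $b$-correct test and $I$, and take $p=\mu$. Suppose $H(\varepsilon)\ge C_2\rho$, where $\rho=b\varepsilon^2$ and $C_2$ is a large constant. We show that some pair has excess at least $c\rho-C$. Taking the supremum over such $\varepsilon$ then proves the bound.

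The excess is nonnegative, so we may assume that $\rho$ exceeds a large constant. Since $\rho\le4B^2b$, the same is then true of $b$.

Choose $f_1,\dots,f_M\in F$ with pairwise distances in $(\varepsilon,5\varepsilon)$ and $\log M\ge C_2\rho$. Let $\theta$ be uniform on $\{1,\dots,M\}$. Write $\mathbb P^\theta$ for the law with anomalous set $I$ and ratio $r_\theta=r_{f_\theta}$, and $\mathbb P$ for the joint law of $\theta$ and the data. The quantities $\Gamma_J$, $D_J$, $\mathbb Q_J$ and $\tau$ refer to the true $\theta$.

Put $n_1=\lfloor b/(2S)\rfloor$. By Lemma 1, there is an integer $n_2\le Cb$ with $\mathbb P^\theta[\tau>n_2-b]\le1/8$ for all $\theta$. Put $s=c_2\rho$, where $c_2$ is a small constant, so that $s\le b/2$. The main step is to prove that, for each $J\ne I$,

$$\mathbb P[N\le n_2,\ \delta=I,\ \Gamma_J(N)\le b+s]\to0\quad\text{as }\rho\to\infty, \tag{13}$$

at a rate that depends only on $S,B,\gamma$. By (7), it suffices to consider $|\Gamma_J(N)-b|\le s$. This condition implies $N\ge n_1$.

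*Step 1: A common time window.* By Kolmogorov's inequality, outside an event of probability $C/\rho$,

$$\max_{t\le n_2}|\Gamma_J(t)-tD_J|\le\sqrt{b\rho}.$$

The drift $D_J$ is the $\mu$-integral of a smooth function of $r_\theta$. By (10), it varies with $\theta$ by at most $C\varepsilon$. Also $n_2\varepsilon+s\le C\sqrt{b\rho}$.

Hence, outside the exceptional event, every $t\le n_2$ with $|\Gamma_J(t)-b|\le s$ lies in a set $\mathscr W\subset[n_1,n_2]$ that does not depend on $\theta$. This set has at most $W=C\sqrt{b\rho}$ elements.

*Step 2: Symmetrization.* Choose $i\in I$ and $k\notin I$ in the same group. Let $\omega$ consist of the first $n_2$ rounds and the randomness of the test. For a function $\phi(\omega)$, let $\langle\phi\rangle(\omega)$ be its average over the $2^{n_1}$ ways of swapping, or not swapping, $X_{ij}$ and $X_{kj}$ in each round $j\le n_1$. Call a function *invariant* if these swaps do not change it. Define

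$$w_\theta=\prod_{j\le n_1}\frac{2r_\theta(X_{ij})}{r_\theta(X_{ij})+r_\theta(X_{kj})}.$$

Then $\langle w_\theta\rangle=1$. The density of $\mathbb P^\theta$ with respect to the law with all streams distributed as $\mu$ is $w_\theta$ times an invariant function. Therefore

$$\mathbb E^\theta\phi=\mathbb E^\theta\langle w_\theta\phi\rangle . \tag{14}$$

Since $a_i=a_k$, the law $\mathbb Q_J$ is unchanged by swaps. For the same reason, $u_t=e^{\Gamma_J(t)}/w_\theta$ is invariant for $t\ge n_1$.

Let $E_t=\{N=t,\ \delta=I\}$ and $\phi_t=\langle\mathbf 1_{E_t}\rangle$. With $0/0=0$, define

$$\nu=\frac1W\sum_{t\in\mathscr W}\frac{\mathbf 1_{E_t}}{\phi_t}.$$

This function does not depend on $\theta$, and $\langle\nu\rangle\le1$. We may view it as a prediction, extracted from the test, of the order within the $n_1$ pairs. Step 3 shows that no such prediction is accurate. Step 4 shows that a fast test would make it accurate.

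*Step 3: The event $\nu\ge e^{-3s}w_\theta$ is unlikely.* Given $\omega$, draw $\theta'$ from the posterior distribution, independently of $\theta$. Using (14), and then Cauchy–Schwarz over the swaps conditionally on $\omega$,

$$\mathbb E\sqrt{\nu/w_\theta}=\mathbb E\big\langle\sqrt{\nu w_\theta}\big\rangle\le\Big(\mathbb E\big\langle\sqrt{w_\theta w_{\theta'}}\big\rangle\Big)^{1/2}. \tag{15}$$

The last bracket is a product of Hellinger affinities of Bernoulli distributions. Their log-odds are $f_\theta(X_{ij})-f_\theta(X_{kj})$ and the corresponding quantity for $\theta'$, and both are bounded by $2B$. With $h=f_\theta-f_{\theta'}$,

$$\big\langle\sqrt{w_\theta w_{\theta'}}\big\rangle\le\prod_{j\le n_1}\Big(1-c\big(h(X_{ij})-h(X_{kj})\big)^2\Big).$$

The posterior depends only on the streams in $I$. Given $\theta$, $\theta'$ and stream $i$, stream $k$ is therefore still i.i.d. with distribution $\mu$. Since $\int(z-h)^2d\mu\ge\|h\|^2$ for every real $z$,

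$$\mathbb E\big\langle\sqrt{w_\theta w_{\theta'}}\big\rangle\le\mathbb P[\theta=\theta']+e^{-cn_1\varepsilon^2}.$$

By (10), the $\chi^2$-divergence between any two of the anomalous distributions is at most $C\varepsilon^2$. Taking likelihood ratios of $\omega$,

$$\mathbb P[\theta=\theta']\le\frac1M\,\mathbb E^1\max_\theta\frac{d\mathbb P^\theta}{d\mathbb P^1}\le\frac1M\Big(\sum_\theta\mathbb E^1\Big(\frac{d\mathbb P^\theta}{d\mathbb P^1}\Big)^2\Big)^{1/2}\le\frac{(1+C\varepsilon^2)^{Sn_2/2}}{\sqrt M}.$$

This is at most $e^{-\rho}$ when $C_2$ is large. Thus (15) is at most $2e^{-c_3\rho}$ for a constant $c_3>0$ that does not depend on $c_2$. Choose $c_2\le c_3/3$. Markov's inequality gives

$$\mathbb P[\nu\ge e^{-3s}w_\theta]\le2e^{-c_3\rho/2}. \tag{16}$$

*Step 4: Stopping near the boundary with $\nu<e^{-3s}w_\theta$ is unlikely.* Fix $\theta$, and let $\Omega$ be the invariant event

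$$\sum_{j\le n_1}\big(f_\theta(X_{ij})-f_\theta(X_{kj})\big)^2\ge n_1\gamma^2/2 .$$

Each summand is bounded and has mean at least $\gamma^2$, so $\mathbb P^\theta[\Omega^c]\le C/b$.

When the swaps are weighted by $w_\theta$, they are independent, with probabilities in $[c,1-c]$. For $t\ge n_1$, $\Gamma_J(t)$ is an invariant function plus $\sum_{j\le n_1}f_\theta(X_{ij})$. Under these weights and on $\Omega$, this sum has bounded independent terms and variance at least $cb$. The Berry–Esseen theorem gives

$$\big\langle w_\theta\,\mathbf 1\{|\Gamma_J(t)-b|\le s\}\big\rangle\le\frac{C(1+s)}{\sqrt b}\quad\text{on }\Omega. \tag{17}$$

For $t\in\mathscr W$, let

$$E_t'=E_t\cap\Omega\cap\{|\Gamma_J(t)-b|\le s\}\cap\{\nu<e^{-3s}w_\theta\}.$$

On this event, $\nu=1/(W\phi_t)$ and $w_\theta\le e^{b+s}/u_t$. Consequently $1\le We^{b-2s}\phi_t/u_t$ there. The ratio $\phi_t/u_t$ is invariant, so (14) and (17) give

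$$\mathbb P^\theta[E'_t]\le We^{b-2s}\,\frac{C(1+s)}{\sqrt b}\,\mathbb E^\theta[\phi_t/u_t].$$

This ratio involves no data after round $t$. Changing measure and using the invariance of $\mathbb Q_J$,

$$\mathbb E^\theta[\phi_t/u_t]=\mathbb E_{\mathbb Q_J}[w_\theta\phi_t]=\mathbb E_{\mathbb Q_J}[\phi_t]=\mathbb Q_J[E_t].$$

Correctness gives $\sum_t\mathbb Q_J[E_t]\le e^{-b}$. Hence

$$\sum_{t\in\mathscr W}\mathbb P^\theta[E_t']\le C\sqrt\rho\,(1+s)\,e^{-2s}\to0 .$$

Here the $\sqrt b$ in the window length cancels against (17), which is why no $\log b$ term is lost. Together with (7), Step 1, (16) and the bound on $\mathbb P^\theta[\Omega^c]$, this proves (13).

*Step 5: Conclusion.* For large $\rho$, the union over $J$ of the events in (13) has probability at most $1/4$. An error has probability at most $1/8$, and so does $\{\tau>n_2-b\}$.

Outside these events, either $N>n_2\ge\tau+b$, or $\min_J\Gamma_J(N)>b+s$. The increments are at most $S$, so $N-\tau\ge s/S-1$ in both cases. Therefore

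$$\mathbb E(N-\tau)^+\ge(s/S-1)/2 .$$

By (5) and $T_I\le\mathbb E^\theta\tau$, some $\theta$ has excess at least $c\rho-C$. ∎

### E. Convex classes and proofs of the corollaries

If $F$ is convex, shrinking a packing towards one of its points shows that $H$ is nonincreasing. It follows that $y\,\varepsilon_*(y)^2$ is nondecreasing. Since $\varepsilon_*$ is nonincreasing, multiplying $y$ by a constant changes $\varepsilon_*(y)$ by at most a constant factor. This proves the last statement of Theorem 3.

*Corollary 1, part 1.* By Theorem 3, $\Delta(b)=o(\sqrt b)$ is equivalent to $\varepsilon_*(y)=o(y^{-1/4})$. This follows from $\varepsilon^2\bar H(\varepsilon)\to0$, because $H\le\bar H$ and $\bar H$ is nonincreasing.

Conversely, suppose $\varepsilon_*(y)=o(y^{-1/4})$. Fix $\eta>0$ and put $y=\eta\varepsilon^{-4}$. For small $\varepsilon$ we have $\varepsilon>\varepsilon_*(y)$, and so $H(\varepsilon)<\eta\varepsilon^{-2}$. Also, $H$ vanishes above $2B$. Since $\varepsilon_*(y)\to0$, it is bounded on every interval $[\varepsilon_0,2B]$. Now (11) gives

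$$\bar H(2\varepsilon)\le\sum_{j\ge0}H(2^j\varepsilon)=o(\varepsilon^{-2}).$$

*Corollary 1, part 2.* We always have $y\,\varepsilon_*(y)^2\le\sup H$, which gives sufficiency. Conversely, bounded excess implies $y\,\varepsilon_*(y)^2\le K$ for some $K>0$ and all $y\ge y_0$. For $\varepsilon\le2B$, take $y=\max\{y_0,2K/\varepsilon^2\}$. Then $H(\varepsilon)<y\varepsilon^2\le\max\{4B^2y_0,2K\}$. ∎

*Corollary 2.* Take $p=\mu$. Let $F_j$ be the set of $f\in F$ whose excess is at most $jg(b)$ for all $b\ge j$. If the claim fails, these sets cover $F$. By Baire's theorem, some $F_j$ is dense in a nonempty relatively open subset of $F$. That subset contains $f_0+\lambda(F-f_0)$ for some $f_0\in F$ and $\lambda>0$.

The inequalities defining $H$ are strict, so they survive small perturbations. The local entropy of $F_j$ at $\lambda\varepsilon$ is therefore at least $H(\varepsilon)$. Theorem 3 applied to $F_j$ gives, for $b\ge j$,

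$$jg(b)\ge c\lambda^2\,b\,\varepsilon_*(C\lambda^2b)^2-C .$$

Since $F$ is convex, this contradicts $1\le g(b)=o(b\,\varepsilon_*(b)^2)$.

For the statement on $[0,1]$, take all functions with values in $[1,2]$ on $[0,1/2]$ that vanish elsewhere. This class is convex, closed and admissible with $B=2$ and $\gamma=1/2$. The functions equal on $[0,1/2]$ to one plus the $j$th binary digit, $j\ge2$, are at mutual distance $1/2$. Hence $\varepsilon_*(b)\ge1/2$ for all $b$. ∎

### F. Proof of Theorem 4

Use (2) with $I=\{1\}$ and a single group, for which $a=1/2$. Then (3), (7), (8) and Lemma 1 hold with a single walk $\Gamma$. By Wald's identity, the oracle delay is at least $b/D-C$.

*Upper bound.* Form the set $\mathscr V$ in (12) with $\varepsilon=\bar\varepsilon_*(b)+b^{-1/2}$. Then $\log|\mathscr V|\le b\varepsilon^2+C\log b$. Stop when the cumulative score of some fixed bet in $\mathscr V$ reaches $b+\log|\mathscr V|$. This test is $b$-correct by (3) and a union bound.

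By (8), some bet has drift at least $D-C\varepsilon^2\ge D/2$. Wald's identity gives

$$\mathbb EN\le\frac{b+\log|\mathscr V|+2}{D-C\varepsilon^2}\le\frac bD+C(b\varepsilon^2+\log b).$$

*Lower bound.* Suppose $\bar H(\varepsilon)\ge\rho=b\varepsilon^2$, where we may assume that $\rho$ is large. Take $M\ge e^\rho$ functions $f_\theta$ with pairwise distances above $\varepsilon$. Choose $z_\theta\in[-B,B]$ so that $r_\theta=e^{f_\theta-z_\theta}$ satisfies $\int2(1+r_\theta)^{-1}d\mu=1$, and put

$$dp_\theta=\frac{2\,d\mu}{1+r_\theta},\qquad dq_\theta=r_\theta\,dp_\theta .$$

These pairs belong to $\Theta(F)$ and all have midpoint $\mu$. They therefore share the null law $\mathbb Q$, under which both streams have distribution $\mu$. The one-round Hellinger affinity of two distinct pairs is at most $1-c\varepsilon^2$.

Let $n_1=\lfloor b/4\rfloor$. By (7), $\mathbb P^\theta[N<n_1]\le e^{-b/2}$. Let $\nu$ be $e^b$ times the conditional $\mathbb Q$-probability of $\{N<\infty\}$, given the first $n_1$ rounds and the randomness of the test. Then $\mathbb E_{\mathbb Q}\nu\le1$.

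By a change of measure, the corresponding conditional $\mathbb P^\theta$-probability of $\{n_1\le N<\infty,\ \Gamma^\theta(N)\le b+s\}$ is at most $\nu e^{s-\Gamma^\theta(n_1)}$. Being a probability, it is also at most the square root of this bound. Averaging over the data and over uniform $\theta$, the event has probability at most

$$e^{s/2}\,\mathbb E_{\mathbb Q}\Big[\frac{\sqrt\nu}M\sum_\theta e^{\Gamma^\theta(n_1)/2}\Big]\le e^{s/2}\big(M^{-1}+e^{-cn_1\varepsilon^2}\big)^{1/2},$$

by Cauchy–Schwarz. For $s=c_2\rho$ with $c_2$ small, this tends to zero as $\rho\to\infty$. Hence $N-\tau\ge s/2-1$ with probability at least $1/2$, and (5) completes the proof. ∎
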